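# Is One Denoiser Enough? On the Role of Heavy Tails in Sampling without Noise Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models use a family of denoisers indexed by the noise level. Sampling from a single *blind* least-squares denoiser, which never sees that level, has so far been justified for data of low intrinsic dimension or singular support. We remove this restriction and show that the deciding factor is the tail of the noise. Among self-decomposable Gaussian scale mixtures with variance bounded below, one polynomially accurate denoiser gives a polynomial-cost sampler for all bounded targets if and only if the noise has polynomial tails. For a nearly log-uniform noise level and a fixed sampling error, the required denoising accuracy is optimal up to a logarithm, and $\widetilde O(d)$ evaluations suffice for data in $[-1,1]^d$ at fixed resolution. We also prove that blindness has a price: under every law of the noise level, it requires polynomially smaller relative error than conditioning does.

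## 1 Introduction

*Is one denoiser enough?* With Gaussian noise of fixed variance, it is not. Such a denoiser barely sees the weights of separated modes, which is why score-based models anneal (Song and Ermon, 2019). In the worst case, polynomial-cost sampling needs $\widetilde\Omega(\sqrt d)$ distinct Gaussian levels (Xun and Price, 2026).

Yet networks trained on a random and undisclosed noise level do generate good samples (Kadkhodaie and Simoncelli, 2021; Sun et al., 2025). The prevailing explanation is that they infer the level from their input. Kadkhodaie et al. (2026) prove this for data of intrinsic dimension $k$. Their Kullback–Leibler (KL) bound contains a term of order $k^3/d$, which neither training nor smaller steps can reduce. It leaves open whether a blind denoiser can sample general distributions, for which the level cannot be inferred.

**Heavy-tailed noise as a hidden noise level.** Denoising Lévy probabilistic models (DLPM; Shariatian et al., 2025) treat $\alpha$-stable noise as Gaussian noise with a latent variance. Cherkaoui, Halconruy and Ocello (2026) analyze them conditionally on the latent variables and find a trade-off: a longer horizon improves initialization, while training errors add up along the chain. We carry this analysis over to blind denoising. A large latent variance erases the data, so the chain can be initialized right after one occurs. The waiting time for the next one then serves as the horizon.

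**Contributions.** We address the following question:

<p align="center"><i>For which noise laws is a single least-squares denoiser a generative model?</i></p>

- *On the qualitative side*, we prove a dimension-free sampling bound for self-decomposable noise (Theorem 2.1). It covers one fixed level of $\alpha$-stable noise with $\alpha>4/3$, and it leads to a characterization by polynomial tails (Theorem 2.2).
- *On the quantitative side*, we show that the dynamics of Kadkhodaie et al. (2026), with a suitable noise law and a random horizon, samples its training mixture exactly for every target (Proposition 2.1). We then bound all errors of its discretization (Theorem 2.3) and give lower bounds that hold for every sampler (Proposition 2.2).

***Main insight.*** **The sampler does not need to identify the noise level.** It is enough that the law of its state, averaged over time, equals the law on which the denoiser was trained.

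## 2 Sampling error decomposition

We split the sampling error into **initialization**, **training** and **discretization** contributions. Related work is discussed in Appendix A, and the proofs are in Appendix B.

**Notations.** Let $X\sim\pi$ on $\mathbb R^d$. We write $\phi_s$ for the density of $\mathcal N(0,sI_d)$ and set $g_s=\pi*\phi_s$. The letters $Z,Z',Z_k$ denote independent standard Gaussian vectors. Given a random variance $W>0$, independent of $(X,Z)$, define
$$Y=X+\sqrt W Z\sim p,\qquad D(y)=\mathbb E[X\mid Y=y],\qquad \varepsilon^2(f)=\mathbb E|f(Y)-D(Y)|^2 .$$
Thus $D$ is the optimal blind denoiser, and $\varepsilon^2(f)$ is the excess least-squares risk of a learned denoiser $f$. We assume only that $f$ is measurable. Matrix norms are Frobenius norms. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

### 2.1 Sampling error for self-decomposable noise

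**Assumption 2.1 (Self-decomposability).** For every $h>0$ there is a random variable $A\ge0$, independent of $W$, such that $W\overset{\mathcal L}{=}e^{-2h}W+A$.

This holds for positive stable variances, which give isotropic $\alpha$-stable noise. It also holds for inverse gamma variances, which give Student-$t$ noise (Halgreen, 1979). It is preserved when a positive constant is added to $W$.

**The sampler.** Fix $h\in(0,1]$ and a threshold $S>0$ with $q=\mathbb P(A\ge S)>0$. Put $\theta=1-e^{-h}$ and $T=h/q$. Independently draw $W_0\sim W$ and $A_0\sim\mathcal L(A\mid A\ge S)$, and start from pure noise,
$$\widehat Y_0\sim\mathcal N\big(0,(e^{-2h}W_0+A_0)I_d\big).$$
Draw independent copies $A_1,A_2,\dots$ of $A$. As long as $A_k<S$, set
$$\widehat Y_k=e^{-h}\widehat Y_{k-1}+\theta f(\widehat Y_{k-1})+\sqrt{A_k}\,Z_k.\tag{1}$$
At the first index $N+1$ with $A_{N+1}\ge S$, return $\widehat Y_N$. The expected number of calls to $f$ is at most $T/h$.

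**Theorem 2.1 (Sampling error for self-decomposable noise).** Suppose that Assumption 2.1 holds and $|X|\le R$ almost surely. Then
$$\mathrm{KL}\big(p\,\|\,\mathcal L(\widehat Y_N)\big)\le\underbrace{\frac{R^2}{2S}}_{\text{initialization}}+\underbrace{\frac{\theta^2\,\mathbb E[A^{-1}]}{2q}\,\varepsilon^2(f)}_{\text{training}}+\underbrace{\frac{8\theta^4R^4\,\mathbb E[A^{-2}]}{q}}_{\text{discretization}}.\tag{2}$$
If moreover $W\ge a$ for a constant $a>0$, the right-hand side is at most
$$\frac{R^2}{2S}+\frac{T\varepsilon^2(f)}{4a}+\frac{2ThR^4}{a^2}.\tag{3}$$

None of these terms involves $d$. Raising $S$ improves initialization, but it lengthens the horizon $T$ that multiplies the training error. The tail of the noise determines how fast $T$ grows.

**$\alpha$-stable noise.** Let $\mathbb Ee^{-uW}=\exp(-(\sigma^2u)^{\alpha/2})$ with $\alpha<2$. Up to scaling, this is the corruption of DLPM at one fixed time. Then $A\overset{\mathcal L}{=}(1-e^{-\alpha h})^{2/\alpha}W$. All negative moments of $W$ are finite, and $\mathbb P(W\ge x)\asymp(\sigma^2/x)^{\alpha/2}$ for $x\ge\sigma^2$.

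Take $R\ge\sigma$, $\delta\in(0,1)$ and $S=R^2/\delta^2$. With constants depending on $\alpha$, we get $T\asymp(R/(\sigma\delta))^\alpha$ and
$$\mathrm{KL}\lesssim\delta^2+Th^{1-2/\alpha}\,\varepsilon^2(f)/\sigma^2+Th^{3-4/\alpha}(R/\sigma)^4 .$$
For $\alpha>4/3$, choose $h$ and then $\varepsilon(f)/\sigma$ polynomially small in $\sigma\delta/R$. This gives $\mathrm{KL}\lesssim\delta^2$ at polynomial cost.

**Which noise laws work?** Call $W$ *generative* if there is a constant $C$ with the following property. For all $d\ge1$, $R\ge2$ and $\delta\in(0,1/2]$, some randomized algorithm, accessing the target only through $f$,

- makes at most $(R/\delta)^C$ calls to $f$ on average, and
- returns a sample within total variation (TV) distance $\delta$ of $p$,

for every $\pi$ supported in the ball of radius $R$ and every $f$ with $\varepsilon^2(f)\le(\delta/R)^C$.

Multiplying the noise by a small $\sigma$ amounts to replacing $R$ by $R/\sigma$. A generative law therefore samples $\pi$ to any resolution. We say that $W$ has *polynomial tails* if, for some $C>1$,
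$$\mathbb P(x<W\le x^C)\ge x^{-C}\quad\text{for all large }x.\tag{4}$$

**Theorem 2.2 (Heavy tails are necessary and sufficient).** Every generative $W$ has polynomial tails. Conversely, if $W$ satisfies Assumption 2.1, is bounded below by a positive constant, and has polynomial tails, then $W$ is generative.

Necessity holds even for $d=1$ and with unlimited calls to $f$. Gaussian and Laplace noise are thus not generative. Student-$t$ and stable noise of any tail index become generative once an independent Gaussian component is added.

### 2.2 Sampling error for nearly log-uniform noise

We now design the noise law for a given resolution $\sigma$. The goal is the usual early-stopped target $g_{\sigma^2}$. Fix $a\in[\sigma^2/2,\sigma^2]$, $S>0$ and $T\ge1$. Let $\tau$ be exponential with mean $T$, and train with
$$W=s_\tau,\qquad s_t=a+Se^{-2t}.\tag{5}$$
The excess variance $V=W-a$ has density proportional to $v^{1/(2T)-1}$ on $(0,S)$, which is a truncated power law close to the log-uniform one.

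**Proposition 2.1 (Exactness at a random horizon).** Let $\pi$ be any probability measure on $\mathbb R^d$. The diffusion
$$\mathrm dY_t=(D(Y_t)-Y_t)\,\mathrm dt+\sqrt{2a}\,\mathrm dB_t,\qquad Y_0\sim g_{s_0},\tag{6}$$
does not explode. If $\tau$ is independent of it, then $Y_\tau\sim p$.

The law of $Y_t$ at a fixed time need not be $g_{s_t}$. The proposition says that the two agree after averaging over $\tau$.

**The sampler.** Draw $\tau$, set $N=\lfloor\tau/h\rfloor$, and start from $\widehat Y_0\sim\phi_{s_{\tau-Nh}}$. Run $N$ steps of (1) with $A_k=a(1-e^{-2h})$. Return $\widehat Y_N+\sqrt{\sigma^2-a}\,Z$, and call its law $\widehat\pi_a$.

The floor $a$ is drawn uniformly from $[\sigma^2/2,\sigma^2]$, once, before training. This avoids exceptional values at which $D$ is unusually rough. We write $f_a$ for the trained denoiser and $\bar\varepsilon^2=\mathbb E_a\,\varepsilon^2(f_a)$.

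**Assumption 2.2 (Second moment).** We have $\mathbb E|X|^2\le R^2$ with $R\ge\sigma$. We set $\kappa=R^2/\sigma^2$ and $\eta^2=\mathbb E[|X|^2;|X|>R]$.

For data in the ball of radius $R$, $\eta=0$. Any other target can be truncated to that ball before training, at a TV cost of $\mathbb P(|X|>R)$.

**Theorem 2.3 (Sampling error for nearly log-uniform noise).** Under Assumption 2.2, for every $h\in(0,1]$,
$$\mathbb E_a\mathrm{TV}(g_{\sigma^2},\widehat\pi_a)\lesssim\underbrace{\frac R{\sqrt S}+\frac{1+\log_+(\sqrt d\,S/\sigma^2)}{T}}_{\text{initialization}}+\underbrace{\frac{\sqrt T\,(\bar\varepsilon+\eta)}{\sigma}}_{\text{training and tail}}+\underbrace{\sqrt{T\kappa h(1+hd)}}_{\text{discretization}}.\tag{7}$$

For $\delta\in(0,1/2]$, put $\Lambda=\log(ed\kappa/\delta)$ and choose
$$S=\frac{R^2}{\delta^2},\qquad T=\frac\Lambda\delta,\qquad h=\min\Big\{\frac{\delta^2}{T\kappa},\frac{\delta}{\sqrt{T\kappa d}}\Big\}.$$
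The error is then $O(\delta)$ whenever $\bar\varepsilon^2+\eta^2\le\sigma^2\delta^3/\Lambda$, and
$$\mathbb EN\le\frac{\Lambda^2\kappa}{\delta^4}+\frac{\Lambda^{3/2}\sqrt{\kappa d}}{\delta^{5/2}}.$$
For data in $[-1,1]^d$ and fixed $\sigma,\delta$, this is $O(d\log^2(ed))$. The dependence on $d$ matches, up to logarithms, the guarantee of Benton et al. (2024) for noise-conditioned diffusion.

**Structural lower bounds.** The next result applies to all noise laws and all samplers.

**Proposition 2.2 (The price of blindness).** Let $d=1$ and $0<\sigma\le R/4$, and let $W>0$ have any law. For each of the bounds below, there exist $\pi_+,\pi_-$ with second moments at most $R^2$ and
$$\mathrm{TV}(\pi_+*\phi_{\sigma^2},\pi_-*\phi_{\sigma^2})\ge1/100,$$
together with a single $f$ that meets the bound under both targets:

1. $\varepsilon^2(f)\le\sigma^2$;
2. $\varepsilon^2(f)\lesssim\mathbb E[W]\,\dfrac\sigma R\log\dfrac R\sigma$.

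A sampler given $f$ must err by at least $1/200$ on one of the two targets. By the first part, the accuracy required in Theorem 2.3 is optimal up to the factor $\Lambda$ when $\delta$ is a small constant.

The second part concerns the relative risk $\varrho=\varepsilon^2(f)/\mathbb EW$. Consider a *conditioned* denoiser trained with a level density proportional to $s^{-2}$ on $[\sigma^2,S]$. The usual Girsanov bound for the continuous reverse diffusion (see, e.g., Chen et al., 2023) reads
$$\mathrm{KL}\le\frac{R^2}{2S}+\frac\varrho2\log\frac S{\sigma^2}.$$
An inverse logarithmic $\varrho$ therefore suffices with conditioning. Without it, $\varrho$ must be polynomially small in $\sigma/R$, whatever the law of $W$.

### 2.3 Trade-off between initialization and training

**The horizon acts in both directions.** In (7), the term of order $\Lambda/T$ accounts for runs that stop before the initial noise is removed. The training term grows like $\sqrt T$. For $\eta=0$ and $\bar\varepsilon\le\sigma$, balancing them gives $T^\star=(\Lambda\sigma/\bar\varepsilon)^{2/3}$ and a combined error of order $\Lambda^{1/3}(\bar\varepsilon/\sigma)^{2/3}$.

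**Scope of the results.** The bounds reduce sampling to least-squares denoising and do not give the sample complexity of that regression. Our step count is polynomial in $R/\sigma$. That of Kadkhodaie et al. (2026) is polylogarithmic, and remains better when $d\gtrsim k^3\Lambda/\delta^2$. We do not claim that the powers of $\delta$ are optimal. Up to logarithms, the critical relative risk lies between $(\sigma/R)^2$ and $\sigma/R$, and we do not determine its exponent.

## 3 Conclusion

A single least-squares denoiser can sample distributions of full intrinsic dimension, provided that its training noise reaches the scale of the data often enough. Within a natural class of noise laws, **this happens exactly when the tails are polynomial**. Two questions remain.

*Removing self-decomposability.* It is needed only for the sufficiency half of Theorem 2.2. We do not know whether (4) alone is enough.

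*Locating the price of blindness.* Closing the gap in the relative risk would identify the best noise law for training.

## A Related work

**Denoising autoencoders.** Bengio et al. (2013) sample under a general corruption by alternating corruption with *posterior sampling*. This requires the whole posterior, and they give no mixing rate. Saremi and Hyvärinen (2019) use only the posterior mean at one Gaussian level, so their method depends on the mixing of Langevin dynamics. For stable noise, the link between denoisers and fractional scores appears in Yoon et al. (2023).

**Models without noise conditioning.** Besides Kadkhodaie et al. (2026), identification of the noise level is studied by Helbling et al. (2026) and Shen (2026). Lee et al. (2026) and Lin et al. (2026) prove that exact autonomous flows transport noise to targets on manifolds of codimension at least two. Padding the data with zeros creates codimension, but it changes the regression problem, since the added coordinates display pure noise. Christensen et al. (2025) reverse diffusions from random times. Their stopping rule depends on the data, and their learning procedure assumes a polar support. Our stopping times are independent of the data.

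**Tools.** Identity (8) below is a regenerative representation of a stationary law, as in Nummelin (1978) and Hobert and Robert (2004). Matching a law at an exponential time by a time-homogeneous diffusion goes back to Krylov (see Gyöngy, 1986); see also Cox, Hobson and Obłój (2011). Identity (9) is a discounted, diffusive analogue of the flux balance in Lee et al. (2026). Lemma B.2 is a weighted version of the formula for the derivative of the minimum mean-square error, which also underlies Benton et al. (2024).

## B Proofs

### B.1 Proof of Theorem 2.1

**An exact chain.** Let $K_A(y,\cdot)$ be the law of $e^{-h}y+\theta X'+\sqrt AZ$, where $X'\sim\mathcal L(X\mid Y=y)$. If $y$ is drawn from $p$, the pair $(X',y)$ has the law of $(X,Y)$. Hence $pK_A$ is the law of
$$X+e^{-h}\sqrt WZ'+\sqrt AZ.$$
By Assumption 2.1, its average over $A$ is $p$. Splitting on the event $\{A\ge S\}$ gives
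$$p=q\mu+(1-q)\,pK,$$
where $\mu=\mathcal L\big(X+\sqrt{e^{-2h}W_0+A_0}\,Z\big)$ and $K=\mathbb E[K_A\mid A<S]$. (The case $q=1$ is trivial.) Iterating,
$$p=\sum_{k\ge0}q(1-q)^k\,\mu K^k.\tag{8}$$

Use the same variances $(W_0,A_0,A_1,\dots)$ as the sampler. Let $Y_0\sim g_{e^{-2h}W_0+A_0}$ and $Y_k\sim K_{A_k}(Y_{k-1},\cdot)$. The law of $Y_k$ restricted to $\{N\ge k\}$ is $(1-q)^k\mu K^k$. By (8), $Y_N\sim p$, and these restricted laws sum to $p/q$.

**Comparison with the sampler.** Condition on all the variances and apply the chain rule for KL. By convexity,
$$\mathrm{KL}(g_s\|\phi_s)\le\mathbb E|X|^2/(2s),$$
so the initial laws contribute at most $R^2/(2S)$. By Lemma C.1, step $k\le N$ contributes at most
$$\frac{\theta^2|D-f|^2(Y_{k-1})}{2A_k}+\frac{8\theta^4R^4}{A_k^2}.$$

Bound $\mathbf 1_{N\ge k}$ by $\mathbf 1_{N\ge k-1}$. The variable $A_k$ is independent of $(Y_{k-1},\mathbf 1_{N\ge k-1})$. Taking expectations, summing over $k$ and using data processing gives (2).

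Now let $W\ge a$. Comparing essential infima in Assumption 2.1 gives $A\ge a(1-e^{-2h})$. Thus $\theta^2/A\le\tanh(h/2)/a\le h/(2a)$, and (3) follows. ∎

### B.2 Proof of Theorem 2.2

**Sufficiency.** Constants in this part may depend on the law of $W$. By Lemma C.3, $W$ is a constant $w_0\ge0$ plus the sum of the points of a Poisson process with intensity $k(x)\,\mathrm dx/x$, where $k$ is nonincreasing.

Let $W_x$ be $w_0$ plus the sum of the points in $(0,x]$. Since $e^u-1\le2u$ on $[0,1]$, for $x\ge1$ we have
$$\mathbb Ee^{W_x/x}\le\exp\Big(\frac{w_0}x+\frac2x\int_0^xk\Big)\le C_0.$$
If $x^2<W\le x^{2C}$, then either $W_x>x^2$ or some point lies in $(x,x^{2C}]$. Hence (4) gives, for large $x$,
$$x^{-2C}\le C_0e^{-x}+2C\,k(x)\log x.$$
By monotonicity, $k(x)\ge c\,x^{-2C-1}$ for all $x\ge1$ and some $c\in(0,1)$.

The variable $A$ has Lévy density $(k(x)-k(e^{2h}x))/x$. Its mass on $[S,\infty)$ is
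$$\int_S^{e^{2h}S}\frac{k(x)}x\,\mathrm dx\ge2h\,k(e^2S).$$
So $q\ge1-e^{-2hk(e^2S)}$. For $S\ge1$ this yields $T\le\bar T:=C_1S^{2C+1}$, uniformly in $h\le1$.

Choose $S=R^2/\delta^2$ and $h=\min\{1,a^2\delta^2/(4\bar TR^4)\}$. If $\varepsilon^2(f)\le a\delta^2/\bar T$, then (3) is at most $2\delta^2$. Pinsker's inequality gives TV error at most $\delta$. Both this accuracy and the cost $\bar T/h$ are polynomial in $R/\delta$.

**Necessity.** Take $d=1$, $\pi_0=\delta_0$ and $\pi_1=(\delta_{-R}+\delta_R)/2$. Let
$$f(y)=R\operatorname{sign}(y)\,\mathbf 1\{R/2\le|y|\le3R/2\}.$$
Put $D_W=\mathbb E[X\mid Y,W]$, which equals $0$ under $\pi_0$ and $R\tanh(RY/W)$ under $\pi_1$. By Jensen's inequality, $\varepsilon^2(f)\le\mathbb E|f(Y)-D_W|^2$. The following bounds hold under both targets.

We have $f(Y)=X$ unless $\sqrt W|Z|\ge R/2$. So on $\{W\le R\}$,
$$\mathbb E\big[|f(Y)-D_W|^2\mid W\big]\le\mathbb E\big[|f(Y)-X|^2\mid W\big]\le8R^2e^{-R/8}.$$
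On $\{W>R\}$, the conditional density of $Y$ is at most $(2\pi W)^{-1/2}$, and $|\tanh u|\le|u|$. Therefore
$$\mathbb E[f(Y)^2\mid W]\le\frac{R^3}{\sqrt W},\qquad\mathbb E[D_W^2\mid W]\le\frac{R^4(R^2+W)}{W^2}\le\frac{2R^5}{\sqrt W}.$$
Combining the two cases,
$$\varepsilon^2(f)\le8R^2e^{-R/8}+6R^5\,\mathbb E[W^{-1/2};W>R].$$

The two noisy laws are at TV distance at least $1-2\mathbb P(\sqrt W|Z|\ge R/2)$, which tends to $1$ as $R\to\infty$. For large $R$, no output law is within $1/4$ of both. If $W$ is generative with exponent $C$, the last bound must therefore exceed $(4R)^{-C}$. This forces
$$\mathbb E[W^{-1/2};W>R]\ge R^{-C-6}$$
for all large $R$. The left-hand side is at most $\mathbb P(R<W\le R^{C'})+R^{-C'/2}$. Taking $C'=2C+14$ proves (4). ∎

### B.3 Proof of Proposition 2.1

**A resolvent equation.** Put $\lambda=1/T$, $v(y)=D(y)-y$ and $L=v\cdot\nabla+a\Delta$. By Bayes' formula,
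$$p=\int_0^\infty\lambda e^{-\lambda t}g_{s_t}\,\mathrm dt,\qquad pv=\int_0^\infty\lambda e^{-\lambda t}s_t\nabla g_{s_t}\,\mathrm dt.$$
Each derivative of $g_s$ is bounded uniformly over $s\in[a,a+S]$. Hence $p>0$ and $v$ are smooth.

The heat equation gives $\partial_tg_{s_t}=(a-s_t)\Delta g_{s_t}$. Integrating by parts in $t$,
$$L^*p=a\Delta p-\nabla\cdot(pv)=\int_0^\infty\lambda e^{-\lambda t}\,\partial_tg_{s_t}\,\mathrm dt=\lambda(p-g_{s_0}).\tag{9}$$

**Identification of the law.** Let $\zeta_n$ be the exit time from the ball $B_n$ of radius $n$, and let $\zeta=\lim\zeta_n$. For $0\le\varphi\in C_c^\infty$, the function
$$u_n(y)=\mathbb E_y\int_0^{\zeta_n}e^{-\lambda t}\varphi(Y_t)\,\mathrm dt$$
is the classical solution of $(\lambda-L)u_n=\varphi$ in $B_n$ with zero boundary values. Since $u_n\ge0$, its outward normal derivative satisfies $\partial_\nu u_n\le0$. Green's formula and (9) give
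$$\int_{B_n}\varphi\,p=\lambda\int_{B_n}u_n\,g_{s_0}-a\int_{\partial B_n}p\,\partial_\nu u_n\ge\lambda\int_{B_n}u_n\,g_{s_0}.$$
Letting $n\to\infty$ yields $\mathbb P(Y_\tau\in\cdot\,,\tau<\zeta)\le p$. In particular,
$$\mathbb E\int_0^\zeta\lambda e^{-\lambda t}|v(Y_t)|\,\mathrm dt\le\int|v|\,p\le\mathbb E|X-Y|<\infty.$$
On $\{\zeta<\infty\}$, the path would then have a finite limit at $\zeta$, which is impossible. So $\zeta=\infty$ almost surely. Both $\mathcal L(Y_\tau)$ and $p$ have mass one, so the inequality between them is an equality. ∎

### B.4 Proof of Theorem 2.3

Let $\widetilde X=X\mathbf 1_{|X|\le R}$ and $G(y)=\mathbb E[\widetilde X\mid Y=y]$. Then $G$ is smooth, $|G|\le R$, and $\int|D-G|^2p\le\eta^2$. Define
$$J=\int\|\nabla G\|^2p,\qquad H=\int(R+|y|)^2\|\nabla G\|^2p.$$
Write $\mathbb E_p$ for expectation when the dynamics (6) starts from $p$. By Proposition 2.1 and the Markov property, its law at time $t$ is then that of $Y_{\tau+t}$, which is at most $e^{t/T}p$.

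**Lemma B.1 (Increments).** For $0\le u\le h$,
$$\mathbb E_p|G(Y_u)-G(Y_0)|^2\lesssim hM,\qquad M:=2aJ+hH+\frac{4R^2}T+\frac{4R^2\eta^2}a.$$

*Proof.* Write $L=L_0+b\cdot\nabla$, where $L_0\varphi=\frac ap\nabla\cdot(p\nabla\varphi)$ and
$$b=v-a\nabla\log p=\mathbb E\big[(1-a/W)(X-y)\mid Y=y\big].$$
By (9), $-\nabla\cdot(pb)\le p/T$. Splitting $X=\widetilde X+(X-\widetilde X)$ gives $b=b_1+b_2$, with $|b_1|\le R+|y|$ and $\int|b_2|^2p\le\eta^2$. In particular, $\int|b|\,p<\infty$.

Let $F_t(y)=\mathbb E_y[G(Y_t);t<\zeta]$ and $E_t=F_t-G$, so that $|E_t|\le2R$. By interior parabolic regularity, $F$ is smooth for $t>0$, is continuous at $t=0$, and solves $\partial_tF=LF$.

For a smooth compactly supported cutoff $0\le\chi\le1$, put $z(t)=\int\chi^2|E_t|^2p$. Then $z'=I_1+I_2+I_3$, where
$$I_1=2\int\chi^2E\cdot L_0F\,p,\quad I_2=2\int\chi^2E\cdot(\nabla E\,b)\,p,\quad I_3=2\int\chi^2E\cdot(\nabla G\,b)\,p.$$
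Integration by parts and Young's inequality give
$$\begin{aligned}
I_1&=-2a\int\chi^2\langle\nabla F-\nabla G,\nabla F\rangle\,p-4a\int\chi E\cdot(\nabla F\,\nabla\chi)\,p\\
&\le-\frac a2\int\chi^2\|\nabla F\|^2p+aJ+32aR^2\|\nabla\chi\|_\infty^2,\\
I_2&=-\int|E|^2\,\nabla\cdot(\chi^2pb)\le\frac{4R^2}T+8R^2\|\nabla\chi\|_\infty\int|b|\,p,\\
I_3&\le\frac zh+hH+aJ+\frac{4R^2\eta^2}a.
\end{aligned}$$
Multiply by $e^{-t/h}$ and integrate over $[0,u]$, using $z(0)=0$. Then let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. We obtain
$$\int|E_u|^2p+a\int_0^u\!\!\int\|\nabla F_t\|^2p\,\mathrm dt\lesssim hM.$$

The process $F_{u-t}(Y_t)$ is a bounded martingale. Since $\mathcal L(Y_t)\le e\,p$ for $t\le h$,
$$\mathbb E_p|G(Y_u)-F_u(Y_0)|^2=2a\int_0^u\mathbb E_p\|\nabla F_{u-t}(Y_t)\|^2\,\mathrm dt\lesssim hM.$$
Adding $\mathbb E_p|E_u(Y_0)|^2$ proves the lemma. ∎

**Lemma B.2 (Averaging over the floor).** We have $\mathbb E_aJ\lesssim\kappa$ and $\mathbb E_aH\lesssim R^2(\kappa+d)$.

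*Proof.* The law of $V=W-a$ does not depend on $a$. Hence $p_a$, $p_aG_a$ and $p_a\,\mathbb E[|\widetilde X|^2\mid Y=\cdot\,]$ all solve the heat equation $\partial_a\varphi=\frac12\Delta\varphi$. Define
$$\rho_a=p_a\,\mathbb E\big[|\widetilde X-G_a(Y)|^2\mid Y=\cdot\,\big],\qquad 0\le\rho_a\le R^2p_a.$$
Using $\partial_aG_a=\frac12\Delta G_a+\nabla G_a\nabla\log p_a$, direct differentiation gives
$$\big(\partial_a-\tfrac12\Delta\big)\rho_a=p_a\|\nabla G_a\|^2.$$

Let $\psi(y)=c_0+c_1|y|^2$ with $c_0,c_1\ge0$. Test this identity against $\psi\,\chi(\cdot/n)$, where $\chi$ is a cutoff equal to one near the origin. The Laplacian of the test function is bounded uniformly in $n$ and tends to $\Delta\psi\ge0$. Hence
$$\int_{\sigma^2/2}^{\sigma^2}\!\int\psi\,\|\nabla G_a\|^2p_a\,\mathrm dy\,\mathrm da\le Q(\sigma^2)-Q(\sigma^2/2),\qquad Q(a)=\int\psi\rho_a.\tag{10}$$

The quantity $Q(a)$ is the minimum of $\mathbb E[\psi(Y)|\widetilde X-\varphi(Y)|^2]$ over all functions $\varphi$. Set
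$$r(s)=\mathbb E\Big[\psi(X+\sqrt sZ)\,\big|\widetilde X-G_{\sigma^2/2}(X+\sqrt sZ)\big|^2\Big].$$
Then $0\le r(s)\le\ell(s):=4R^2(c_0+c_1R^2+c_1sd)$.

Let $w$ be the density of $V$. It vanishes on $(-\infty,0)$ and is nonincreasing on $(0,\infty)$. So $w(s-\sigma^2)-w(s-\sigma^2/2)$ is nonpositive for $s<\sigma^2$ and nonnegative for $s>\sigma^2$. Using $G_{\sigma^2/2}$ as a competitor for $Q(\sigma^2)$,
$$\begin{aligned}
Q(\sigma^2)-Q(\sigma^2/2)&\le\mathbb E\,r(V+\sigma^2)-\mathbb E\,r(V+\sigma^2/2)\\
&\le\int_{\sigma^2}^\infty\ell(s)\big[w(s-\sigma^2)-w(s-\sigma^2/2)\big]\,\mathrm ds\\
&=\mathbb E\big[\ell(V+\sigma^2)-\ell(V+\sigma^2/2)\big]+\mathbb E\big[\ell(V+\sigma^2/2);V\le\sigma^2/2\big]\\
&\le4R^2\big(c_0+c_1R^2+\tfrac32c_1\sigma^2d\big).
\end{aligned}$$
Divide (10) by $\sigma^2/2$. The choices $(c_0,c_1)=(1,0)$ and $(2R^2,2)$ give the two claims. ∎

**Training and discretization errors.** We may assume $h\kappa\le1$, since otherwise (7) is trivial. Fix $a$, write $f=f_a$, and condition on $\tau$. Put $t_k=\tau-(N-k)h$ for $0\le k\le N$.

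For a path $y$, let $c_t(y)=0$ on $[0,t_0)$ and $c_t(y)=f(y_{t_k})$ on $[t_k,t_{k+1})$. Consider the equation
$$\mathrm dy_t=(c_t(y)-y_t)\,\mathrm dt+\sqrt{2a}\,\mathrm d\omega_t.$$
It is solved explicitly on each interval, so $y_\tau$ is a measurable function of $(y_0,\omega)$. If $y_0\sim\phi_{s_0}$ and $\omega$ is a Brownian motion, then $y_{t_0}\sim\phi_{s_{t_0}}$, and $y_\tau$ has the law of $\widehat Y_N$.

The diffusion (6) solves the same equation with
$$\omega_t=B_t+(2a)^{-1/2}\int_0^t\big(D(Y_u)-c_u(Y)\big)\,\mathrm du.$$
Apply Lemma C.2 conditionally on $(Y_0,\tau)$. By data processing and Proposition 2.1,
$$\mathrm{KL}\big(p\,\|\,\mathcal L(\widehat Y_N)\big)\le\frac{R^2}{2S}+\frac1{4a}\,\mathbb E\int_0^\tau|D(Y_t)-c_t(Y)|^2\,\mathrm dt.$$

Proposition 2.1 also gives $\int_0^h\mathcal L(Y_t)\,\mathrm dt\le eTp$. The interval $[0,t_0)$ therefore contributes at most $2hR^2+2eT\eta^2$ to the expectation.

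For the other intervals, let $\Phi(t)=\mathbb E\int_0^h|D(Y_{t+u})-f(Y_t)|^2\,\mathrm du$. Since $\tau$ is memoryless, their total contribution is
$$\sum_{j\ge1}\mathbb E\big[\Phi(\tau-jh);\tau\ge jh\big]=\sum_{j\ge1}e^{-jh/T}\,\mathbb E\Phi(\tau)\le\frac Th\int_0^h\mathbb E_p|D(Y_u)-f(Y_0)|^2\,\mathrm du.$$
Decompose
$$D(Y_u)-f(Y_0)=(D-G)(Y_u)+\big(G(Y_u)-G(Y_0)\big)+(G-D)(Y_0)+(D-f)(Y_0).$$
By Lemma B.1, the last integrand is $\lesssim\eta^2+hM+\varepsilon^2(f)$. Averaging over $a$ with Lemma B.2, and using $h\kappa\le1\le T$, we obtain
$$\mathbb E_a\mathrm{KL}\big(p\,\|\,\mathcal L(\widehat Y_N)\big)\lesssim\frac{R^2}S+\frac{T(\bar\varepsilon^2+\eta^2)}{\sigma^2}+T\kappa h(1+hd).\tag{11}$$

**Residual noise.** For $x\ge0$,
$$\mathrm{KL}(\phi_{a(1+x)}\|\phi_a)=\tfrac d2\big(x-\log(1+x)\big)\le dx^2/4.$$
Pinsker's inequality and $a\ge\sigma^2/2$ then give
$$\mathrm{TV}(p,g_a)\le\frac1T\int_0^\infty\min\Big\{1,\frac{\sqrt d\,S}{\sigma^2}e^{-2t}\Big\}\,\mathrm dt\le\frac{1+\log_+(\sqrt d\,S/\sigma^2)}{2T}.\tag{12}$$

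**Final bound.** Convolution with $\mathcal N(0,(\sigma^2-a)I_d)$ maps $g_a$ to $g_{\sigma^2}$ and does not increase TV. Combining (11) and (12) through Pinsker's and Jensen's inequalities proves (7). ∎

### B.5 Proof of Proposition 2.2

For the first part, take $\pi_\pm=\delta_{\pm\sigma}$ and $f=0$. Then $\varepsilon^2(f)=\sigma^2$, and the smoothed laws are at TV distance more than $1/2$.

For the second part, rescale so that $R=1$, and put $m=\mathbb EW$. If $m>\sigma$, the same pair works. Assume now that $m\le\sigma\le1/4$.

**Construction.** Let $\beta=1/16$, $\omega^2=32\log(1/\sigma)$ and
$$\gamma(x)=\tfrac18\phi_\beta(x)\sin(\omega x),\qquad\pi_\pm=\phi_1\pm\gamma.$$
The function $\gamma$ is odd and $|\gamma|\le\phi_1/2$. So $\pi_\pm$ are probability densities with second moment one. Gaussian conditioning gives
$$\gamma_s(y):=\gamma*\phi_s(y)=\tfrac18\,\phi_{\beta+s}(y)\exp\Big(-\frac{\omega^2\beta s}{2(\beta+s)}\Big)\sin\frac{\omega\beta y}{\beta+s}.\tag{13}$$
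Use $|\sin|\ge\sin^2$, $\sigma^2\le\beta$ and $\omega^2\sigma^2/2\le\log4$. The TV distance between the smoothed targets is
$$\int|\gamma_{\sigma^2}|\ge\frac18\cdot\frac14\cdot\frac{1-e^{-\omega^2\beta}}2\ge\frac{15}{1024}>\frac1{100}.$$

**A common denoiser.** Let $f(y)=y+v_0(y)$ be the optimal blind denoiser for the target $\phi_1$. Thus
$$p_0=\mathbb E\,\phi_{1+W},\qquad p_0v_0=\mathbb E[W\phi_{1+W}'].$$
Put $P=\mathbb E\gamma_W$ and $F=\mathbb E[W\gamma_W']$. Under $\pi_\pm$, the noisy density is $p_0\pm P\ge p_0/2$, and the optimal denoiser is $y+(p_0v_0\pm F)/(p_0\pm P)$. Hence
$$\varepsilon^2(f)=\int\frac{(F-v_0P)^2}{p_0\pm P}\le2\int\frac{(F-v_0P)^2}{p_0}.$$

Markov's inequality gives $\mathbb P(W\le1)\ge3/4$. It follows that $p_0\gtrsim e^{-y^2/2}$ and $|v_0|\lesssim me^{y^2/2}$. Jensen's inequality gives $\int v_0^2p_0\le m$. Split $P=P_1+P_2$ and $F=F_1+F_2$ according to whether $W\le\beta$ or $W>\beta$.

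**Low levels.** For $s\le\beta$, (13) gives $|\gamma_s|\lesssim e^{-4y^2}$ and $|\gamma_s'|\lesssim\omega e^{-3y^2}$. Thus $|F_1|+|v_0P_1|\lesssim m\omega e^{-3y^2}$, and
$$\int\frac{(F_1-v_0P_1)^2}{p_0}\lesssim m^2\omega^2.$$

**High levels.** For $s>\beta$, the exponential factor in (13) is at most $e^{-\omega^2/64}=\sqrt\sigma$, and $\phi_{\beta+s}\le4\phi_{1+s}$. Hence
$$|\gamma_s|\lesssim\sqrt\sigma\,\phi_{1+s},\qquad s|\gamma_s'|\lesssim\sqrt\sigma\,(|y|+\omega)\,\phi_{1+s}.$$
The first bound gives $\int v_0^2P_2^2/p_0\lesssim\sigma m$. The second bound and the Cauchy–Schwarz inequality give
$$\int\frac{F_2^2}{p_0}\lesssim\sigma\,\mathbb E\big[1+W+\omega^2;W>\beta\big]\lesssim\sigma\omega^2m.$$

Altogether, $\varepsilon^2(f)\lesssim m\omega^2(m+\sigma)\lesssim m\sigma\log(1/\sigma)$. ∎

## C Useful technical results

**Lemma C.1.** Let $U$ be independent of $Z$, with mean $\bar u$ and $|U|\le\rho$. For every $u\in\mathbb R^d$,
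$$\mathrm{KL}\big(\mathcal L(U+Z)\,\|\,\mathcal N(u,I_d)\big)\le\tfrac12|\bar u-u|^2+8\rho^4.$$

*Proof.* The left-hand side equals $\frac12|\bar u-u|^2+\mathrm{KL}(\mathcal L(U+Z)\,\|\,\mathcal N(\bar u,I_d))$. Let $U'$ be an independent copy of $U$. The second term is at most
$$\log(1+\chi^2)=\log\mathbb E\,e^{\langle U-\bar u,\,U'-\bar u\rangle}.$$
The exponent is centered and bounded by $4\rho^2$ in absolute value. Hoeffding's lemma bounds the logarithm by $8\rho^4$. ∎

**Lemma C.2** (Föllmer's inequality; see Lehec, 2013). Let $B$ be a Brownian motion on a filtered space, and let $u$ be progressively measurable. The KL divergence of the law of $(B_t+\int_0^tu_r\,\mathrm dr)_{t\le t_*}$ from Wiener measure is at most $\frac12\mathbb E\int_0^{t_*}|u_t|^2\,\mathrm dt$.

**Lemma C.3** (Sato, 1999, Corollary 15.11 and Theorem 24.11). A nonnegative self-decomposable variable satisfies
$$\log\mathbb Ee^{-uW}=-w_0u-\int_0^\infty(1-e^{-ux})\frac{k(x)}x\,\mathrm dx,$$
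where $w_0\ge0$, the function $k\ge0$ is nonincreasing, and $\int_0^\infty\min\{1,x\}\,k(x)\,\mathrm dx/x<\infty$.
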